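# Sharp Error Estimates and a Divergence Criterion for the Implicit Euler Discretization of Bang-Bang Control Problems with Controls in an Index Two Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Euler discretization of optimal control problems with index two DAEs whose algebraic equation contains the control. A switch of such a control makes the differential state jump and the algebraic state impulsive. We assume that the algebraic state enters linearly, that jumps are path independent and preserve the terminal cost, and that the optimal control is bang-bang with finitely many switches and quadratic growth in $L_1$. Convergence is governed by a quadratic form $\kappa$, which pairs the adjoint with the curvature of the jump paths. If $\kappa$ has a negative direction, the discrete minimizers in any small fixed neighborhood of the solution do not converge to it. If $\kappa$ is positive definite, a jump occurs, and the Hamilton function satisfies one of two structural conditions at each jump, then there are discrete local solutions with an $L_1$-error of exact order $1/2$ or $1/3$. In this case we also identify the coefficient of $\sqrt h$ in the optimal value. Order one holds if the algebraic state acts in a constant subspace. Positive definiteness can always be enforced by a quadratic penalty on the control increments with a fixed weight.

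*2020 Mathematics Subject Classification.* 49M25, 49N25, 34A09, 65L80.

*Key words and phrases.* Optimal control, bang-bang control, differential-algebraic equation, impulsive control, discrete approximations, convergence analysis.

## 1. Introduction

A direct method passes the discretized equations of a model to an optimization solver and relies on the computed minimizer being close to a true one. For differential algebraic equations (DAEs) of index two, this has been justified when the algebraic equation involves only the state. In many models, however, the control acts in that very equation. Examples are a voltage source in a loop of capacitors (cf. Estévez Schwarz and Tischendorf [7]) and the inflow velocity of a spatially discretized incompressible flow. The algebraic state then depends on the derivative of the control, and a bang-bang control produces jumps and impulses. This raises three questions:

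(i) Do the discrete minimizers still approach the continuous solution?

(ii) If they do, at what rate?

(iii) If they do not, can the scheme be repaired without reformulating the DAE?

For ordinary differential equations, error estimates for the Euler method are available both for regular controls, see Dontchev and Hager [6], and for bang-bang controls, see Alt et al. [1] and Osmolovskii and Veliov [15]. Martens [10] treats Runge–Kutta schemes for index one DAEs. For index two, Martens and Gerdts [11] introduced an index reduction on the discrete level, and in [12] they studied linear-quadratic bang-bang problems. Closest to the present work is the paper of Martens and Schneider [13], who obtain order one in $L_1$ for nonlinear control-affine problems with an algebraic equation $0=g(x)$. We are not aware of an error analysis for bang-bang controls that enter an index two constraint.

The continuous theory that we need comes from impulsive control. Bressan and Rampazzo [4] remove the derivative of the control by a change of variables when the associated vector fields commute; see also Aronna and Rampazzo [2] and, for jumps of nonlinear DAEs, Chen and Trenn [5]. Porto et al. [16] apply the Euler method to impulsive problems after a reparametrization of time. A direct discretization of the DAE makes neither transformation. It is known from circuit simulation that integration in unsuitable variables violates the conservation of charge, see Yang et al. [18]. Harzer et al. [9] observe on fixed meshes that an optimizer can exploit integration errors, and they propose to penalize these errors.

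We answer the three questions for problems in which the algebraic state enters linearly and the jumps are path independent and preserve the terminal cost. The decisive object is a quadratic form $\kappa$, defined in (3.3). It depends on the state variables in which the DAE is written.

- If $\kappa$ has a negative direction, the discrete minimizers in a small fixed neighborhood do not converge, even when the optimal control is smooth (Theorem 3.1).
- Let the optimal control be bang-bang with finitely many switches, quadratic growth and at least one jump. If $\kappa$ is positive definite and the jumps satisfy Assumption (A3), then the nearby minimizers with small control increments are local solutions. Their error has exact order $1/2$ or $1/3$ (Theorem 3.2).
- For bang-bang controls with finitely many switches and quadratic growth, order one holds if the algebraic state acts in a constant subspace (Theorem 3.3).

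The penalty $\frac\rho2\sum_i|v_i-v_{i-1}|^2$ on the controls $v$ in the constraint replaces $\kappa$ by $\kappa+\rho I$. A sufficiently large fixed weight therefore removes the obstruction to convergence. The general semidefinite case remains open.

The form $\kappa$ is a deterministic relative of the correction term of Wong and Zakai [17]. When it is positive, each jump is spread over a layer, which we analyze with ideas from the gradient theory of phase transitions (Modica [14], Fonseca and Tartar [8]). A limit theorem for the layer energy would not give the sharp rate, so we determine this energy up to $O(h)$.

Section 2 introduces the problem and its discretization, and Section 3 contains the assumptions and main results. In Section 4 we compute the defect of the scheme, and in Section 5 we study the layers. The main results are proved in Section 6. Section 7 gives one control problem that shows all four types of behavior. Three technical proofs are collected in Appendix A.

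**Notations.** The Euclidean norm is $|\cdot|$, the $L_1$-norm on $[0,1]$ is $\|\cdot\|_1$, and $s_+=\max\{s,0\}$. The value of a quadratic map $K$ at $\xi$ is $K[\xi]$. Subscripts $x,z,v,\xi$ on a map denote partial derivatives. Generic positive constants independent of the mesh size are written $c,\Gamma$.

## 2. The Continuous Problem and Its Discretization

### 2.1. The DAE Optimal Control Problem

We split the control as $u=(v,w)$, where $v\in\mathbb R^{n_v}$ collects the components that enter the algebraic equation. The problem is

$$
\begin{aligned}
\text{(OCP)}\qquad\text{Minimize}\quad&\varphi(x(1))\\
\text{subject to}\quad&\dot x=f(x,u)+B(x)\,y,\qquad x(0-)=x^0,\\
&0=g(x,v),\\
&u(t)\in U=U_1\times U_2 .
\end{aligned}
$$

Here $x\in\mathbb R^{n_x}$, and $y$ and $g$ take values in $\mathbb R^{n_y}$. The sets $U_1,U_2$ are compact boxes with nonempty interior, and either $v$ or $w$ may be absent. Before the process starts, $v$ has a given value $v^0\in U_1$ with $g(x^0,v^0)=0$. We write $\mathcal U$ for the set of measurable controls with values in $U$. The problems of [13] correspond to $n_v=0$ and $f=a(x)+C(x)u$, with the running cost adjoined as a state.

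Put $G=g_x$. The DAE has index two on the open set $\mathcal D$ of points $(x,v)$ at which $GB$ is non-singular. On $\mathcal D$ we define

$$
P=I-B(GB)^{-1}G,\qquad Y=-(GB)^{-1}g_v,\qquad Z=BY .
$$

If $v$ is Lipschitz continuous, differentiation of the constraint gives

$$
y=-(GB)^{-1}Gf+Y\dot v,\qquad \dot x=Pf+Z\dot v. \tag{2.1}
$$

A fast change of $v$ thus moves the state along $Z$.

**Definition 2.1.** Let $O\ni x^0$ be open, and let $U_1'\supset U_1$ be open and convex. A smooth map $X\colon O\times U_1'\to\mathbb R^{n_x}$ is a *jump map* if $(X(z,v),v)\in\mathcal D$ and

$$
X_v(z,v)=Z(X(z,v),v),\qquad X(z,v^0)=z .
$$

**Remark 2.2.** By the theorem of Frobenius, a jump map exists if the fields $\partial_{v_k}+Z_k$, formed with the columns of $Z$, commute and their flows exist on the required domain. They commute if $n_v\le1$. They also commute if the range of $B$ is involutive, for instance if $n_y=1$ or $B$ is constant. Indeed, their brackets then lie in $\operatorname{range}B\cap\ker G=\{0\}$.

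Being a flow map, $X(\cdot,v)$ is a diffeomorphism onto its image. Since $GZ+g_v=0$,

$$
g(X(z,v),v)=g(z,v^0). \tag{2.2}
$$

Following [4], we substitute $x=X(z,v)$ in (2.1) and obtain

$$
\dot z=F(z,u),\quad z(0)=x^0,\qquad F(z,u):=X_z(z,v)^{-1}(Pf)(X(z,v),u). \tag{2.3}
$$

For $u\in\mathcal U$, the state of (OCP) is defined as $x(t)=X(z(t),v(t))$. This is the classical solution if $v$ is Lipschitz continuous with $v(0)=v^0$. Otherwise it is, by Gronwall's lemma, the $L_1$-limit of classical solutions. Note that $F$ need not be affine in $v$ even if $f$ and $g$ are.

### 2.2. Implicit Euler Discretization

Let $h=1/N$, $t_i=ih$, $x_0=x^0$ and $v_0=v^0$. For a discrete control put

$$
\xi_i=v_i-v_{i-1},\qquad Q=\sum_{i=1}^N|\xi_i|^2 .
$$

With a fixed weight $\rho\ge0$ we consider

$$
\begin{aligned}
\text{(DOCP)}\qquad\text{Minimize}\quad&J_h=\varphi(x_N)+\tfrac\rho2\,Q\\
\text{subject to}\quad&x_i=x_{i-1}+hf(x_i,u_i)+hB(x_i)\,y_i,\\
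&0=g(x_i,v_i),\qquad u_i\in U,\qquad i=1,\dots,N.
\end{aligned}
$$

The usual scheme is the case $\rho=0$. The jump map is used only in the analysis.

The step functions with values $x_i,y_i,u_i$ on $(t_{i-1},t_i]$ are denoted by $x_h,y_h,u_h$. A *local solution* of (DOCP) is a local minimizer of this finite dimensional problem.

## 3. Assumptions and Main Results

**(A1)** The functions $\varphi,f,B,g$ are smooth, and there is a jump map with $\varphi(X(z,v))=\varphi(z)$. For the reference control $\hat u=(\hat v,\hat w)\in\mathcal U$, equation (2.3) has a solution $\hat z\colon[0,1]\to O$.

The condition on $\varphi$ says that the cost does not depend on the value of $v$ at the single instant $t=1$. For $u$ near $\hat u$ in $L_1$, the cost is then $J(u)=\varphi(z(1))$. We put $\hat J=J(\hat u)$ and $\hat x=X(\hat z,\hat v)$. The adjoint and the Hamilton function are given by

$$
\dot{\hat\lambda}=-F_z(\hat z,\hat u)^\top\hat\lambda,\quad \hat\lambda(1)=\nabla\varphi(\hat z(1)),\qquad H(t,u)=\hat\lambda(t)^\top F(\hat z(t),u). \tag{3.1}
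$$

With $x=X(z,v)$ and $\eta=Y(x,v)\xi$, we define

$$
K(z,v)[\xi]=X_z^{-1}P\,X_{vv}[\xi]=X_z^{-1}P\,\bigl(B'(x)(B(x)\eta)\bigr)\eta . \tag{3.2}
$$

The second equality follows from $X_v=BY$ and $PB=0$. Thus $K$ measures how the jump paths bend away from the range of $B$. For $(t,v)\in[0,1]\times U_1$, the *curvature form* is

$$
\kappa(t,v)[\xi]=\hat\lambda(t)^\top K(\hat z(t),v)[\xi],\qquad \kappa_\rho[\xi]=\kappa[\xi]+\rho|\xi|^2 . \tag{3.3}
$$

Since $\hat x$ may jump, we measure distances in the continuous variable $z$. For a feasible point of (DOCP) with $x_i=X(z_i,v_i)$, $z_i\in O$, let

$$
\Delta=\|u_h-\hat u\|_1,\qquad e=\Delta+\max_i|z_i-\hat z(t_i)| .
$$

Then $\|x_h-\hat x\|_1\le\Gamma(e+h)$ for small $e$. We use the neighborhoods

$$
\mathcal N_h(\varepsilon)=\{\text{feasible points with } e\le\varepsilon\},\qquad
\mathcal R_h(\varepsilon)=\{\text{points of }\mathcal N_h(\varepsilon)\text{ with }\max_i|\xi_i|\le\varepsilon\}.
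$$

Both are compact for small $\varepsilon$, because $y_i$ is a continuous function of $x_{i-1},x_i,u_i$. Below, "for small $\varepsilon$ and $h$" means for every $\varepsilon\in(0,\varepsilon_0]$ and all $h\le h_0(\varepsilon)$.

**Theorem 3.1.** *Let (A1) be satisfied. For small $\varepsilon$ and $h$ the following holds.*

*(i) If $\kappa_\rho(t,v)[b]<0$ for some $t\in[0,1]$, $v\in U_1$ and $b\in\mathbb R^{n_v}$, then*

$$
\min_{\mathcal N_h(\varepsilon)}J_h\le\min_{\mathcal R_h(\varepsilon)}J_h\le\hat J-c\,\varepsilon ,
$$

*and every minimizer in either set satisfies $e\ge c\,\varepsilon$.*

*(ii) If $\kappa_\rho$ is negative definite on $[0,1]\times U_1$ and $\|\hat v-v^0\|_1>0$, then $\mathcal R_h(\varepsilon)$ contains no local solution of (DOCP).*

For the error estimates we assume:

**(A2)** The control $\hat u$ is piecewise constant with values in the vertices of $U$ and switching times $0<\tau_1<\dots<\tau_\ell<1$. There are $\gamma,\nu>0$ such that

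$$
J(u)-\hat J\ge\gamma\|u-\hat u\|_1^2\qquad\text{for all }u\in\mathcal U\text{ with }\|u-\hat u\|_1\le\nu .
$$

This growth condition corresponds to [13, (3.14)]. We take $\hat u$ left continuous, put $\tau_0=0$, and write $u_j^\pm=(v_j^\pm,w_j^\pm)=\hat u(\tau_j\pm)$, where $u_0^-:=(v^0,w_0^+)$. The *jumps* are indexed by $\mathcal J=\{j\mid v_j^-\ne v_j^+\}$. Let

$$
W(t,u)=H(t,u)-\min_UH(t,\cdot),\qquad W_j=W(\tau_j,\cdot),\qquad \mathcal Z_j=\{u\in U\mid W_j(u)=0\}.
$$

The function $W$ is Lipschitz continuous. By the minimum principle, $W(t,\hat u(t))=0$ on $(0,1]$. Hence $u_j^+\in\mathcal Z_j$ for all $j$, and $u_j^-\in\mathcal Z_j$ for $j\ge1$.

**(A3)** There is $\varsigma>0$ such that $W_j(u)\ge\varsigma\operatorname{dist}(u,\mathcal Z_j)$ on $U$ for all $j\in\mathcal J$. Each $j\in\mathcal J$ is of one of two types:

- a *barrier jump*, for which $\mathcal Z_j\subset\{u_j^-,u_j^+\}$;
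- a *neutral jump*, for which $\mathcal Z_j$ contains the segment from $u_j^-$ to $u_j^+$.

A jump satisfies (A3) with barrier type if $H(\tau_j,\cdot)$ has no minimizers besides $u_j^\pm$ and its partial derivatives are nonzero at its minimizers. A jump with $j\ge1$ satisfies (A3) with neutral type if $H(\tau_j,\cdot)$ is affine.

For positive definite $\kappa_\rho$, we put $V_j(v)=\min_{w\in U_2}W_j(v,w)$ and

$$
d_j=\inf_p\int_0^1\sqrt{2\,V_j(p)\,\kappa_\rho(\tau_j,p)[p']}\;\mathrm ds,\qquad D=\sum_{j\in\mathcal J}d_j . \tag{3.4}
$$

The infimum is taken over Lipschitz paths in $U_1$ from $v_j^-$ to $v_j^+$. It is zero for neutral jumps and positive for barrier jumps (see (A.1)).

**Theorem 3.2.** *Let (A1)–(A3) be satisfied, let $\mathcal J\neq\emptyset$, and let $\kappa_\rho$ be positive definite on $[0,1]\times U_1$. Put $\alpha=1/2$ if all jumps are barrier jumps, and $\alpha=1/3$ otherwise. For small $\varepsilon$ and $h$, the function $J_h$ attains its minimum on $\mathcal R_h(\varepsilon)$. Every minimizer is a local solution of (DOCP) and satisfies*

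$$
c\,h^\alpha\le\|u_h-\hat u\|_1\le e+\|x_h-\hat x\|_1\le\Gamma h^\alpha, \tag{3.5}
$$

$$
\bigl|J_h-\hat J-D\sqrt h\,\bigr|\le\Gamma h^{2\alpha}. \tag{3.6}
$$

The last result concerns a class of problems with $K=0$.

**(F)** There is a fixed subspace $\mathcal L$ with $\operatorname{range}Z\subset\mathcal L\subset\operatorname{range}B$ on $\mathcal D$.

This holds if $B$ has constant range. It also holds, with $\mathcal L=\{0\}$, in the setting of [13].

**Theorem 3.3.** *Let (A1), (A2) and (F) be satisfied, and let $\rho=0$. For small $\varepsilon$ and $h$, the function $J_h$ attains its minimum on $\mathcal N_h(\varepsilon)$. Every minimizer is a local solution of (DOCP) and satisfies*

$$
e+\|x_h-\hat x\|_1+|J_h-\hat J|\le\Gamma h .
$$

**Remark 3.4.**

(i) Let $-\rho^*$ be the least eigenvalue of $\kappa$ on $[0,1]\times U_1$. Under (A1)–(A3) with $\mathcal J\ne\emptyset$, Theorem 3.1 applies for $\rho<\rho^*$ and Theorem 3.2 for $\rho>\rho^*$. Apart from Theorem 3.3, we do not decide the case $\rho=\rho^*$. For a pure running cost without $y$ one has $\kappa(1,\cdot)=0$, so Theorem 3.2 then requires $\rho>0$.

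(ii) Suppose that $X(\hat z(t),v)-X(\hat z(t),v')\notin\operatorname{range}B(X(\hat z(t),v))$ for all $t$ and all $v\neq v'$ in $U_1$. Then the restriction on the increments in Theorem 3.2 can be dropped. Indeed, $P(x_i,v_i)(x_i-x_{i-1})=O(h)$, so compactness gives $\mathcal N_h(\varepsilon')\subset\mathcal R_h(\varepsilon)$ for small $\varepsilon'$ and $h$. By (3.5), the two sets then have the same minimizers.

(iii) An impulsive algebraic state cannot be approximated in $L_1$, but its primitive can. If $n_v=1$ in Theorem 3.2, or if $B$ is constant in Theorem 3.3, a state with derivative $y$ can be adjoined without affecting the hypotheses. The estimates then cover this primitive.

## 4. The Defect of the Implicit Euler Scheme

In this section only (A1) is assumed. Let $\Psi^u(t,z)$ be the terminal cost reached from $z$ at time $t$ under (2.3) with control $u$. Its gradient in $z$ is the adjoint along that trajectory. Near the reference solution, Gronwall's lemma therefore gives

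$$
|\nabla\Psi^u(t,z)-\hat\lambda(t)|\le\Gamma\bigl(|z-\hat z(t)|+\|u-\hat u\|_1\bigr). \tag{4.1}
$$

Let $u,\tilde u$ be piecewise constant controls near $\hat u$, and let $z$ belong to $u$. Differentiating $\Psi^{\tilde u}(t,z(t))$ yields

$$
J(u)-J(\tilde u)=\int_0^1\nabla\Psi^{\tilde u}(t,z)^\top\bigl(F(z,u)-F(z,\tilde u)\bigr)\,\mathrm dt .
$$

With (4.1) we obtain

$$
\Bigl|J(u)-J(\tilde u)-\int_0^1H(t,u)-H(t,\tilde u)\,\mathrm dt\Bigr|\le\Gamma\|u-\tilde u\|_1\bigl(\|u-\hat u\|_1+\|\tilde u-\hat u\|_1\bigr). \tag{4.2}
$$

As in [11, 13], we replace the discrete algebraic equations by their differences. By (2.2), one step of (DOCP) then reads

$$
\begin{aligned}
X(z^+,v)-X(z,v-\xi)&=hf(X(z^+,v),u)+B(X(z^+,v))\,\eta,\\
g(z^+,v^0)&=g(z,v^0),
\end{aligned} \tag{4.3}
$$

where $(z,z^+,u,\xi,\eta)=(z_{i-1},z_i,u_i,\xi_i,hy_i)$. The following lemma is proved in Appendix A.1.

**Lemma 4.1.** *Uniformly for $z$ near $\hat z([0,1])$, $u$ near $U$ and small $(\xi,h)$, system (4.3) has a unique solution $(z^+,\eta)$ in a fixed neighborhood of $(z,0)$. The increment $z^+-z=\Phi(z,u,\xi,h)$ is smooth, and*

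$$
\Phi(z,u,\xi,h)=hF(z,u)+\tfrac12K(z,v)[\xi]+O\bigl(h^2+h|\xi|+|\xi|^3\bigr). \tag{4.4}
$$

The second term in (4.4) carries no factor $h$. We now sum its effect over the grid.

**Lemma 4.2.** *There is $\Gamma_0\ge1$ such that, for small $\varepsilon$ and $h$, every point of $\mathcal R_h(\varepsilon)$ satisfies*

$$
z_i=z_{i-1}+\Phi(z_{i-1},u_i,\xi_i,h),\qquad e\le\Gamma_0(\Delta+Q+h), \tag{4.5}
$$

$$
\Bigl|J_h-J(u_h)-\tfrac12\sum_i\kappa_\rho(t_i,v_i)[\xi_i]\Bigr|\le\Gamma_0\Bigl(h+eQ+\sum_i\bigl(h|\xi_i|+|\xi_i|^3\bigr)\Bigr). \tag{4.6}
$$

*Conversely, every discrete control with $\max_i|\xi_i|\le\varepsilon$ and $\Gamma_0(\Delta+Q+h)\le\varepsilon$ belongs to a point of $\mathcal R_h(\varepsilon)$.*

*Proof.* On $\mathcal R_h(\varepsilon)$, both $z_i-z_{i-1}$ and $hy_i=(GB)^{-1}G(x_i-x_{i-1}-hf)$ are $O(\varepsilon+h)$. The recursion thus follows from the uniqueness in Lemma 4.1. Since $\Phi=hF+O(h^2+|\xi|^2)$, the discrete Gronwall lemma gives the bound on $e$. The same bound, applied inductively, proves the converse statement.

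Let $\tilde z_i$ be the value at $t_i$ of the solution of $\dot z=F(z,u_i)$ with $z(t_{i-1})=z_{i-1}$. Telescoping gives

$$
\varphi(x_N)-J(u_h)=\sum_i\bigl(\Psi^{u_h}(t_i,z_i)-\Psi^{u_h}(t_i,\tilde z_i)\bigr).
$$

By (4.1), the $i$-th term equals $(\hat\lambda(t_i)+O(e+h))^\top(z_i-\tilde z_i)$. By (4.4),

$$
z_i-\tilde z_i=\tfrac12K(\hat z(t_i),v_i)[\xi_i]+O\bigl(h^2+h|\xi_i|+|\xi_i|^3+e|\xi_i|^2\bigr).
$$

Summing and adding the penalty proves (4.6). □

For samples of a Lipschitz control near $\hat u$ with $v(0)=v^0$, we have $Q=O(h)$, and (4.6) gives $J_h-J(u_h)=O(h)$. The failure in Theorem 3.1 therefore cannot be detected by simulations with a fixed smooth control.

## 5. Transition Layers

In this section the hypotheses of Theorem 3.2 hold, and $\mu=\sqrt h$. For a barrier jump $j$ we write

$$
k_j(v)=\kappa_\rho(\tau_j,v),\qquad \omega_j(v,\xi)=\sqrt{2V_j(v)\,k_j(v)[\xi]},
$$

and we choose $L$ with $\omega_j(v,\xi)\le L|\xi|$. The next two lemmas provide matching upper and lower bounds for the cost of a layer. They are proved in Appendices A.2 and A.3.

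**Lemma 5.1.** *Let $j$ be a barrier jump. There is $\Gamma$ such that for each $\mu\in(0,1]$ there is a path $p\colon[0,\infty)\to U_1$ with Lipschitz constant at most $\Gamma$, with $p(0)=v_j^-$ and $p=v_j^+$ on $[\Gamma,\infty)$, and with*

$$
\int_0^\infty V_j(p)+\tfrac12k_j(p)[p']\,\mathrm d\theta\le d_j+\Gamma\mu .
$$

**Lemma 5.2.** *Let $j$ be a barrier jump and $\Lambda>0$. There is $\Gamma$ such that for each $\mu\in(0,1]$ there is a function $\Theta\colon U_1\to\mathbb R$ with $\Theta(v_j^+)-\Theta(v_j^-)\ge d_j-\Gamma\mu$ and*

$$
|\Theta(v)-\Theta(v-\xi)|\le\int_0^1\bigl(\omega_j(v-\theta\xi,\xi)-\Lambda\mu|\xi|\bigr)_+\,\mathrm d\theta\qquad\text{for } v,\,v-\xi\in U_1 .
$$

*In particular, $\Theta$ has Lipschitz constant at most $L$.*

The term $\Lambda\mu|\xi|$ will absorb the errors $h|\xi_i|$ in (4.6). This spares us a bound on the total variation of the discrete minimizers.

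Fix $\delta>0$ such that the intervals $[\tau_j-2\delta,\tau_j+2\delta]$, $j=0,\dots,\ell$, are disjoint and do not contain $1$. In Section 6 we impose two more upper bounds on $\delta$, which depend only on the data. Put

$$
I_j=[\tau_j-\delta,\tau_j+\delta]\cap[0,1],\qquad\chi_j(t)=\Bigl(1-\frac{|t-\tau_j|}{\delta}\Bigr)_+,\qquad Q_j=\sum_i\chi_j(t_i)|\xi_i|^2 .
$$

**Lemma 5.3.** *For small $\varepsilon$ and $h$, every point of $\mathcal R_h(\varepsilon)$, every $j\in\mathcal J$ and every Lipschitz function $\Theta$ on $U_1$ satisfy*

$$
\Bigl|\sum_i\chi_j(t_i)\bigl(\Theta(v_i)-\Theta(v_{i-1})\bigr)-\bigl(\Theta(v_j^+)-\Theta(v_j^-)\bigr)\Bigr|\le\Gamma\operatorname{Lip}(\Theta)\,(\Delta+h), \tag{5.1}
$$

$$
Q_j\,\Delta\ge c\,h . \tag{5.2}
$$

*Proof.* Let $\hat v_0=v^0$ and $\hat v_i=\hat v(t_i)$ for $i\geq1$. For this sequence, the sum in (5.1) reduces to a single term, whose weight is $1+O(h)$. The differences $a_i=\Theta(v_i)-\Theta(\hat v_i)$ satisfy $a_0=0$, and $\chi_j(t_N)=0$. Summation by parts gives

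$$
\Bigl|\sum_i\chi_j(t_i)(a_i-a_{i-1})\Bigr|\le\frac h\delta\sum_i|a_i|\le\Gamma\operatorname{Lip}(\Theta)(\Delta+h).
$$

This proves (5.1).

Let $r=|v_j^+-v_j^-|/5$ and $\varepsilon\le r$. Choose a Lipschitz function $\Theta$ that equals $0$ within distance $2r$ of $v_j^-$ and $1$ within distance $2r$ of $v_j^+$. Let $M$ be the number of nonzero terms of the sum in (5.1). For each of them, $v_i$ has distance at least $r$ from both $v_j^\pm$, so $Mhr\le\Delta$. For small $\varepsilon$ and $h$ the sum is at least $1/2$. By the Cauchy–Schwarz inequality it is at most $\Gamma\sqrt{MQ_j}$. This proves (5.2). □

## 6. Divergence and Error Estimates for Local Solutions

*Proof of Theorem 3.1.* (i) By continuity we may assume that $\kappa_\rho(t^*,v^*)[b]<0$ with $t^*\in(0,1)$, $v^*\in\operatorname{int}U_1$ and $|b|=1$. Put $s=\varepsilon/(4\Gamma_0)$. Choose a Lipschitz control $\tilde u\in\mathcal U$ with

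$$
\tilde v(0)=v^0,\qquad \tilde v=v^*\ \text{near }t^*,\qquad\|\tilde u-\hat u\|_1\le s^2 .
$$

Set $u_i=\tilde u(t_i)$. Then add $h^{1/4}b$ to $v_i$ at every second one of the first $2\lfloor s/(2\sqrt h)\rfloor$ grid points after $t^*$. As $h\to0$, we have $\|u_h-\tilde u\|_1\to0$, $\max_i|\xi_i|\to0$ and

$$
Q\to s,\qquad\sum_i\kappa_\rho(t_i,v_i)[\xi_i]\to s\,\kappa_\rho(t^*,v^*)[b].
$$

By Lemma 4.2, this control belongs to a point of $\mathcal R_h(\varepsilon)$. Since $J$ is Lipschitz continuous in $L_1$, (4.6) gives

$$
\limsup_{h\to0}J_h\le\hat J+\tfrac s2\,\kappa_\rho(t^*,v^*)[b]+\Gamma s^2 ,
$$

with $\Gamma$ independent of $s$. For small $\varepsilon$ this proves the gap in the values. The bound on $e$ follows from $J_h\ge\varphi(z_N)\ge\hat J-\Gamma e$.

(ii) Consider any point of $\mathcal R_h(\varepsilon)$, with $h\le\varepsilon$. Since $\rho\ge0$, the form $\kappa$ is also negative definite. We have $|\varphi(x_N)-J(u_h)|\le\Gamma\varepsilon$, so (4.6) without the penalty yields $Q\le\Gamma\varepsilon$.

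Suppose that $v_1,\dots,v_{N-1}$ were all vertices of $U_1$. As the increments are small, they would coincide, and $v_h$ would stay within $2\varepsilon$ of $v^0$. For small $\varepsilon$ this contradicts $\Delta\le\varepsilon$. Hence there are an index $1\le i<N$ and a coordinate vector $b$ with $v_i+\theta b\in U_1$ for small $|\theta|$. Changing only $v_i$ in this way, and computing the states from Lemma 4.1, gives a smooth curve of feasible points.

By (4.4), the maps $\Phi$ and $\Phi_\xi$ vanish identically at $(\xi,h)=0$, and $\Phi_{\xi\xi}=K$ there. The variation changes $\xi_i$ by $\theta b$ and $\xi_{i+1}$ by $-\theta b$. At $\theta=0$ we thus have

$$
\partial_\theta z_{i+1}=O(\varepsilon),\qquad\partial_\theta^2z_{i+1}=2K(\hat z(t_i),v_i)[b]+O(\varepsilon).
$$

For the remaining steps, $\Phi_z=hF_z+O(h^2+|\xi|^2)$ and $\Phi_{zz}=O(h+|\xi|^2)$. Because $Q\le\Gamma\varepsilon$, the map $z_{i+1}\mapsto\varphi(z_N)$ has gradient $\hat\lambda(t_i)+O(\varepsilon)$ and a bounded Hessian. Including the penalty, we find

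$$
\partial_\theta^2J_h=2\kappa_\rho(t_i,v_i)[b]+O(\varepsilon)<0 .
$$

The point is therefore not a local solution. □

*Proof of Theorem 3.2.* Recall that $\mu=\sqrt h\le h^\alpha$.

**Step 1: An upper bound for the minimum.** Define $i_j$ by $t_{i_j}\le\tau_j<t_{i_j+1}$. We set $u_i=\hat u(t_i)$, except in a layer after each jump:

- At a barrier jump, we take $p$ and $\Gamma$ from Lemma 5.1. For $1\le n\le\lceil\Gamma/\mu\rceil$ we set $v_{i_j+n}=p(n\mu)$ and let $w_{i_j+n}$ minimize $W_j(v_{i_j+n},\cdot)$.
- At a neutral jump, we pass from $u_j^-$ to $u_j^+$ in $\lceil h^{-2/3}\rceil$ equal steps.

This control satisfies

$$
\Delta\le\Gamma h^\alpha,\qquad \max_i|\xi_i|+Q\le\Gamma\mu,\qquad\sum_i|\xi_i|\le\Gamma .
$$

By Lemma 4.2 it belongs to a point of $\mathcal R_h(\varepsilon)$. By (4.2) and (4.6),

$$
J_h-\hat J=\int_0^1W(t,u_h)\,\mathrm dt+\tfrac12\sum_i\kappa_\rho(t_i,v_i)[\xi_i]+O(h^{2\alpha}).
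$$

A switch of $w$ alone contributes $O(h^2)$. A neutral layer has duration $O(h^{1/3})$, and $W=O(h^{1/3})$ on it. Its squared increments sum to $O(h^{2/3})$, so it contributes $O(h^{2/3})$.

A barrier layer has duration $O(\mu)$. Replacing $t$ by $\tau_j$ on it causes an error $O(h)$. By Jensen's inequality and the Lipschitz continuity of $p$, $V_j$ and $k_j$, what remains is

$$
\sum_n\Bigl(\mu^2V_j(p(n\mu))+\tfrac12k_j(p(n\mu))[\xi_{i_j+n}]\Bigr)\le\mu\int_0^\infty V_j(p)+\tfrac12k_j(p)[p']\,\mathrm d\theta+\Gamma h .
$$

Thus the compact set $\mathcal R_h(\varepsilon)$ is nonempty, and Lemma 5.1 gives

$$
\min_{\mathcal R_h(\varepsilon)}J_h\le\hat J+D\mu+\Gamma h^{2\alpha}. \tag{6.1}
$$

From now on we consider a minimizer.

**Step 2: The minimizer is a local solution.** Put

$$
T(t,v,\xi)=\tfrac12\kappa_\rho(t,v)[\xi]-\Gamma_0\bigl(h|\xi|+|\xi|^3\bigr)+\Gamma_1h^2 .
$$

By Young's inequality, we can choose $\Gamma_1$ and $c_1>0$ such that $T\ge c_1|\xi|^2$ for $|\xi|\le\varepsilon$ and all small $\varepsilon$. From (4.6),

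$$
J_h-J(u_h)\ge\sum_iT(t_i,v_i,\xi_i)-\Gamma(h+eQ)\ge\tfrac{c_1}2Q-\Gamma h . \tag{6.2}
$$

Together with (A2) and (6.1), this yields

$$
\gamma\Delta^2\le J(u_h)-\hat J\le\Gamma\mu,\qquad Q\le\Gamma\mu . \tag{6.3}
$$

By (4.5), both $e$ and $\max_i|\xi_i|$ are $O(h^{1/4})$. The two inequalities defining $\mathcal R_h(\varepsilon)$ are therefore inactive, and the minimizer is a local solution of (DOCP). Moreover,

$$
eQ\le\Gamma(\mu\Delta+h). \tag{6.4}
$$

**Step 3: Separating the layer cost from the quadratic growth.** On each $I_j$, $j\in\mathcal J$, let $\tilde u(t)$ be a point of $\mathcal Z_j$ nearest to $u_h(t)$, chosen piecewise constant. Elsewhere put $\tilde u=u_h$. Let

$$
A=\sum_{j\in\mathcal J}\int_{I_j}W_j(u_h)\,\mathrm dt .
$$

Since $\hat u\in\mathcal Z_j$ almost everywhere on $I_j$, (A3) gives $\|u_h-\tilde u\|_1\le\min\{\Delta,A/\varsigma\}$. Hence $\|\tilde u-\hat u\|_1\le2\Delta$, and (A2) implies

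$$
J(\tilde u)-\hat J\ge\gamma\Delta^2-2\gamma\Delta A/\varsigma .
$$

The gradient $\nabla_uH$ is Lipschitz continuous in $t$. On $I_j$ we therefore have

$$
H(t,u_h)-H(t,\tilde u)\ge W_j(u_h)-\Gamma|t-\tau_j|\,|u_h-\tilde u| .
$$

Combining these estimates with (4.2) and (A3), we obtain

$$
J(u_h)-\hat J\ge\gamma\Delta^2+\sum_{j\in\mathcal J}\int_{I_j}\bigl(1-\Gamma_2|t-\tau_j|\bigr)W_j(u_h)\,\mathrm dt-\Gamma_2\Delta A,
$$

where $\Gamma_2$ does not depend on $\delta$. We require $\Gamma_2\delta\le1/4$. For small $h$ also $\Gamma_2\Delta\le1/4$, so (6.3) gives $A\le\Gamma\mu$. Since $1-\Gamma_2|t-\tau_j|\ge\chi_j(t)$ on $I_j$,

$$
J(u_h)-\hat J\ge\gamma\Delta^2+\sum_{j\in\mathcal J}\sum_i\chi_j(t_i)\,hV_j(v_i)-\Gamma(\mu\Delta+h). \tag{6.5}
$$

Next, $|T(t,v,\xi)-T(\tau_j,v,\xi)|\le\Gamma_3|t-\tau_j||\xi|^2$. If we also require $\Gamma_3\delta\le c_1$, then $T(t,v,\xi)\ge\chi_j(t)T(\tau_j,v,\xi)$. Put

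$$
E_j(v,\xi)=hV_j(v)+T(\tau_j,v,\xi)\ge c_1|\xi|^2 .
$$

The supports of the $\chi_j$ are disjoint, so (6.2), (6.4) and (6.5) give

$$
J_h-\hat J\ge\gamma\Delta^2+\sum_{j\in\mathcal J}\sum_i\chi_j(t_i)E_j(v_i,\xi_i)-\Gamma(\mu\Delta+h). \tag{6.6}
$$

**Step 4: A lower bound for a barrier layer.** We claim that, for a suitable $\Lambda$, all $|\xi|\le\varepsilon$ and all points $q$ of a segment $[v-\xi,v]\subset U_1$,

$$
E_j(v,\xi)\ge\mu\bigl(\omega_j(q,\xi)-\Lambda\mu|\xi|\bigr)_+ .
$$

If $|\xi|\ge L\mu/c_1$, then $E_j\ge c_1|\xi|^2\ge\mu L|\xi|$, which suffices. Otherwise $|\xi|^3\le\Gamma h|\xi|$. The Lipschitz continuity of $V_j$ and $k_j$ and the inequality of the arithmetic and geometric means then give

$$
E_j(v,\xi)\ge hV_j(q)+\tfrac12k_j(q)[\xi]-\Lambda h|\xi|\ge\mu\,\omega_j(q,\xi)-\Lambda\mu^2|\xi| .
$$

Since $E_j\ge0$, the claim follows. With $\Theta$ from Lemma 5.2 and with (5.1), we conclude that

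$$
\sum_i\chi_j(t_i)E_j(v_i,\xi_i)\ge\mu\sum_i\chi_j(t_i)\bigl(\Theta(v_i)-\Theta(v_{i-1})\bigr)\ge\mu d_j-\Gamma(\mu\Delta+h).
$$

**Step 5: Conclusion.** Inequality (6.6) now becomes

$$
J_h-\hat J-D\mu\ge\gamma\Delta^2+c_1\sum_{j\text{ neutral}}Q_j-\Gamma(\mu\Delta+h). \tag{6.7}
$$

Comparing (6.7) with (6.1) and using Young's inequality, we obtain (3.6) and

$$
\Delta^2+\sum_{j\text{ neutral}}Q_j\le\Gamma h^{2\alpha}.
$$

With (4.5) and (6.3), this proves the upper bound in (3.5).

Finally, some $j\in\mathcal J$ satisfies $Q_j\le\Gamma h^{1-\alpha}$. For $\alpha=1/2$ every jump does, by (6.3). For $\alpha=1/3$ every neutral jump does, by the last display. Hence (5.2) gives $\Delta\ge c\,h^\alpha$. □

*Proof of Theorem 3.3.* By (F),

$$
X(z_{i-1},v_i)-X(z_{i-1},v_{i-1})\in\mathcal L\subset\operatorname{range}B(x_i).
$$

A shift of $\eta$ therefore turns (4.3) into the same system with $\xi=0$, however large $\xi_i$ is. As in Lemma 4.2, the points of $\mathcal N_h(\varepsilon)$ satisfy

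$$
z_i=z_{i-1}+\Phi(z_{i-1},u_i,0,h),\qquad e\le\Gamma(\Delta+h),
$$

and every discrete control with sufficiently small $\Delta+h$ yields such a point. Thus $S(u_h)=J_h-J(u_h)$ is a function of the discrete control.

We show that $S$ has Lipschitz constant $O(h)$. The exact increment of (2.3) over one step is $hF+h^2R^0$, and $\Phi(z,u,0,h)=hF+h^2R^1$, where $R^0,R^1$ are smooth functions of $(z,u,h)$. For $\theta\in[0,1]$, let $z_i^\theta$ be generated by the increment

$$
\Phi^\theta=hF+h^2\bigl((1-\theta)R^0+\theta R^1\bigr).
$$

Define $\lambda_N^\theta=\nabla\varphi(z_N^\theta)$ and $\lambda_{i-1}^\theta=(I+\Phi^\theta_z(z_{i-1}^\theta,u_i,h))^\top\lambda_i^\theta$. Differentiating $\varphi(z_N^\theta)$ in $\theta$ gives

$$
S(u_h)=h^2\int_0^1\sum_i(\lambda_i^\theta)^\top(R^1-R^0)(z_{i-1}^\theta,u_i,h)\,\mathrm d\theta .
$$

By the discrete Gronwall lemma, $z_i^\theta$ and $\lambda_i^\theta$ are bounded and Lipschitz continuous in $u_h\in L_1$, uniformly in $i,\theta,h$. Hence

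$$
|S(u_h)-S(\bar u_h)|\le\Gamma h\,\|u_h-\bar u_h\|_1 .
$$

We finish with a standard perturbation argument (cf. [3, Section 4.4]). Take $\bar u_i=\hat u(t_i)$. It differs from $\hat u$ on at most $\ell$ cells, on which $W=O(h)$. By (4.2), $J(\bar u_h)-\hat J\le\Gamma h^2$. This control belongs to a point of the compact set $\mathcal N_h(\varepsilon)$, so a minimizer exists. Every minimizer satisfies

$$
\gamma\Delta^2\le J(u_h)-\hat J\le J(\bar u_h)-\hat J+S(\bar u_h)-S(u_h)\le\Gamma h(\Delta+h).
$$

Thus $\Delta\le\Gamma h$, and the remaining estimates follow. The constraint $e\le\varepsilon$ is inactive, so the minimizer is a local solution. □

## 7. Example

The following problem can be discretized in closed form and shows every case of Section 3.

**Example 7.1.** For $\beta\in\mathbb R$ and $\sigma\ge0$, consider

$$
\begin{aligned}
\text{Minimize}\quad&x_3(1)-\tfrac\beta2x_1(1)^2\\
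\text{subject to}\quad&\dot x_1=y,\qquad\dot x_2=1,\\
&\dot x_3=\bigl(\tfrac12-x_2\bigr)x_1+\sigma x_1(1-x_1)+\beta x_1y,\\
&0=x_1-u,\qquad x(0-)=0,\qquad u(t)\in[0,1].
\end{aligned}
$$

Here $u=v$ and $v^0=0$. Assumption (A1) holds with

$$
X(z,v)=\bigl(z_1+v,\;z_2,\;z_3+\beta(z_1v+v^2/2)\bigr).
$$

The cost is

$$
J(u)=\int_0^1\bigl(\tfrac12-t\bigr)u+\sigma u(1-u)\,\mathrm dt .
$$

It does not depend on $\beta$, which can be removed by the change of variables $x_3\mapsto x_3-\beta x_1^2/2$.

The optimal control switches from $0$ to $1$ at $t=1/2$. Assumption (A2) holds because

$$
J(u)-\hat J\ge\int_0^1|t-\tfrac12|\,|u-\hat u|\,\mathrm dt\ge\tfrac14\|u-\hat u\|_1^2 .
$$

We have $W_1(u)=\sigma u(1-u)$, so (A3) holds with a barrier jump for $\sigma>0$ and a neutral jump for $\sigma=0$. The curvature form is $\kappa[\xi]=\beta\xi^2$. For $\rho=0$, a direct computation gives

$$
J_h=h\sum_i\Bigl[\bigl(\tfrac12-t_i\bigr)u_i+\sigma u_i(1-u_i)\Bigr]+\frac\beta2\sum_i(u_i-u_{i-1})^2 .
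$$

For $\beta\ge0$ we have $J_h\ge\hat J+\Delta^2/4+\beta Q/2-h/2$. The global minimizers therefore lie in the neighborhoods of Theorems 3.2 and 3.3 for small $h$. For $\beta<0$, alternating between $0$ and $1$ gives $J_h\le\beta/(2h)+\Gamma$. Table 1 collects the results.

**Table 1.** Global minimizers of (DOCP) for Example 7.1 with $\rho=0$.

| Parameters | $L_1$-error of the control | $\min J_h-\hat J$ |
|---|---|---|
| $\beta=0$ | $O(h)$ | $O(h)$ |
| $\beta>0,\ \sigma>0$ | exact order $h^{1/2}$ | $\frac\pi8\sqrt{2\beta\sigma h}+O(h)$ |
| $\beta>0,\ \sigma=0$ | exact order $h^{1/3}$ | $O(h^{2/3})$ |
| $\beta<0$ | does not tend to $0$ | tends to $-\infty$ |

In the last row, a minimizer has $Q\ge 1/h-\Gamma$, whereas every discrete control satisfies $hQ\le2\Delta+\Gamma h$.

**Remark 7.2.** A scheme of higher order does not remove the obstruction. Take a Runge–Kutta method with weights $b_k$ of sum one and row sums $c_k\in[0,1]$, for instance any Gauss or Radau IIA method. Use one control per stage and impose the algebraic equation at the stages. Let $m\ge1$ be the least integer with

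$$
\epsilon_m:=\sum_kb_kc_k^m-\frac1{m+1}\ne0 .
$$

In Example 7.1, replace $\beta x_1y$ by $\beta x_1^my$ and take $\varphi=x_3-\beta x_1^{m+1}/(m+1)$. The functional $J$ is unchanged.

A step in which all stage values of $y$ equal $\xi/h$ has stage controls $x_1+c_k\xi$. It changes $\varphi$ by $\beta\epsilon_m\xi^{m+1}+O(h)$. The admissible cycle $0\to1\to\frac12\to0$ of $x_1$ thus changes $\varphi$ by

$$
\beta\epsilon_m\bigl(1+2(-\tfrac12)^{m+1}\bigr)+O(h).
$$

The factor in parentheses is positive. If $\beta\epsilon_m<0$, repeating the cycle drives the unpenalized discrete optimal values to $-\infty$.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

At $(\xi,h)=0$, system (4.3) is solved by $(z^+,\eta)=(z,0)$. By (2.2), its Jacobian with respect to $(z^+,\eta)$ at this point is

$$
\begin{pmatrix}X_z&-B\\GX_z&0\end{pmatrix}.
$$

It is non-singular because $X_z$ and $GB$ are. The implicit function theorem and compactness give existence, uniqueness, smoothness and $\Phi=O(h+|\xi|)$.

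We expand around $(z^+,v)$ and evaluate all coefficients there:

$$
X(z^+,v)-X(z,v-\xi)=X_z\Phi+X_v\xi-\tfrac12X_{vv}[\xi]+O\bigl(|\Phi|^2+|\Phi||\xi|+|\xi|^3\bigr).
$$

The second equation of (4.3) gives $GX_z\Phi=O(|\Phi|^2)$, so $PX_z\Phi=X_z\Phi+O(|\Phi|^2)$. We multiply the first equation by $P$ and use $PB=0$ and $PX_v=0$. This yields

$$
X_z\Phi=hPf+\tfrac12PX_{vv}[\xi]+O\bigl(|\Phi|^2+|\Phi||\xi|+|\xi|^3\bigr).
$$

Hence $\Phi=O(h+|\xi|^2)$. Inserting this into the remainder and replacing $z^+$ by $z$ in the coefficients proves (4.4). □

### A.2. Proof of Lemma 5.1

We drop the index $j$. Let $\varrho(v,v')$ be the infimum of the length $\int\omega(q,q')$ over Lipschitz paths $q$ in $U_1$ from $v$ to $v'$, so that $d=\varrho(v^-,v^+)$.

The function $V$ is Lipschitz continuous, and its zero set is a nonempty subset of $\{v^-,v^+\}$. By (A3), $V$ is comparable to the distance from this set. It follows that

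$$
\min_\pm\varrho(v,v^\pm)\le\Gamma V(v)^{3/2},\qquad\varrho(v,v^\pm)\ge c\,|v-v^\pm|^{3/2}. \tag{A.1}
$$

For the first bound, take the segment to the nearest zero of $V$. For the second, use $V(q)\ge\varsigma|q-v^\pm|$ near $v^\pm$ and the boundedness of $U_1$. In particular, $d>0$.

Put $\epsilon=\min\{\mu^{3/2},d/8\}$ and choose a path $q$ from $v^-$ to $v^+$ of length $l\in[d,d+\epsilon]$. After cutting off loops, it meets $v^\pm$ only at its ends. Away from these two points, $\omega$ is locally equivalent to the Euclidean norm. We can thus parametrize the path by its length $s\in[0,l]$, with $\omega(q,q')=1$ almost everywhere. The triangle inequality gives

$$
s\le\varrho(v^-,q(s))+\epsilon,\qquad l-s\le\varrho(q(s),v^+)+\epsilon .
$$

By (A.1),

$$
V(q(s))\ge c\,\min\{s,l-s\}^{2/3}\qquad\text{on }[2\epsilon,l-2\epsilon].
$$

On this interval we introduce the time $\theta$ by $\mathrm d\theta=\mathrm ds/(2V)$. The total time is bounded independently of $\epsilon$, because $s^{-2/3}$ is integrable at $0$. The reparametrized path $p$ satisfies $\frac12k(p)[p']=V(p)$. Its speed is therefore bounded, and

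$$
\int V(p)+\tfrac12k(p)[p']\,\mathrm d\theta=\int\mathrm ds\le d+\epsilon .
$$

By (A.1), its end points lie within $\Gamma\epsilon^{2/3}\le\Gamma\mu$ of $v^-$ and $v^+$. We join them to these points by segments of unit speed, which adds at most $\Gamma\mu$ to the integral. Continuing with the constant $v^+$ adds nothing, since $V(v^+)=0$. □

### A.3. Proof of Lemma 5.2

With the notation of Appendix A.2, put

$$
\vartheta(v)=\min\{\varrho(v^-,v),d\},\qquad m(s)=\min\{s,d-s\}.
$$

The triangle inequality and (A.1) give $m(\vartheta(v))\le\min_\pm\varrho(v,v^\pm)\le\Gamma V(v)^{3/2}$. Hence there is $\Gamma_4$ with

$$
m(\vartheta(v))^{1/3}\,|\xi|\le\Gamma_4\,\omega(v,\xi). \tag{A.2}
$$

Define $\psi\in C^1[0,d]$ by

$$
\psi(0)=0,\qquad\psi'(s)=\bigl(1-\Gamma_4\Lambda\mu\,m(s)^{-1/3}\bigr)_+ ,
$$

where $\psi'=0$ at the two end points. Set $\Theta=\psi\circ\vartheta$. Since $m^{-1/3}$ is integrable,

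$$
\Theta(v^+)-\Theta(v^-)=\psi(d)\ge d-\Gamma\mu .
$$

By the triangle inequality, $\theta\mapsto\vartheta(v-\theta\xi)$ is Lipschitz continuous, and its derivative is bounded in modulus by $\omega(v-\theta\xi,\xi)$. By (A.2), every $q\in U_1$ satisfies

$$
\psi'(\vartheta(q))\,\omega(q,\xi)\le\bigl(\omega(q,\xi)-\Lambda\mu|\xi|\bigr)_+ .
$$

The chain rule and integration over $\theta\in[0,1]$ give the asserted inequality. □

## References

[1] W. Alt, U. Felgenhauer and M. Seydenschwanz, *Euler discretization for a class of nonlinear optimal control problems with control appearing linearly*, Computational Optimization and Applications **69** (2018), 825–856.

[2] M. S. Aronna and F. Rampazzo, *$\mathcal L^1$ limit solutions for control systems*, Journal of Differential Equations **258** (2015), 954–979.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

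[4] A. Bressan and F. Rampazzo, *Impulsive control systems with commutative vector fields*, Journal of Optimization Theory and Applications **71** (1991), 67–83.

[5] Y. Chen and S. Trenn, *Impulse-free jump solutions of nonlinear differential-algebraic equations*, Nonlinear Analysis: Hybrid Systems **46** (2022), 101238.

[6] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Mathematics of Computation **70** (2001), 173–203.

[7] D. Estévez Schwarz and C. Tischendorf, *Structural analysis of electric circuits and consequences for MNA*, International Journal of Circuit Theory and Applications **28** (2000), 131–162.

[8] I. Fonseca and L. Tartar, *The gradient theory of phase transitions for systems with two potential wells*, Proceedings of the Royal Society of Edinburgh A **111** (1989), 89–102.

[9] J. Harzer, J. De Schutter and M. Diehl, *Integration error regularization in direct optimal control using embedded Runge Kutta methods*, arXiv:2503.12621, 2025.

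[10] B. Martens, *Error estimates for Runge–Kutta schemes of optimal control problems with index 1 DAEs*, Computational Optimization and Applications **86** (2023), 1299–1325.

[11] B. Martens and M. Gerdts, *Convergence analysis for approximations of optimal control problems subject to higher index differential-algebraic equations and mixed control-state constraints*, SIAM Journal on Control and Optimization **58** (2020), 1–33.

[12] B. Martens and M. Gerdts, *Error analysis for the implicit Euler discretization of linear-quadratic control problems with higher index DAEs and bang-bang solutions*, in: Progress in Differential-Algebraic Equations II, T. Reis, S. Grundel and S. Schöps (eds), Springer, 2020.

[13] B. Martens and C. Schneider, *Error analysis for the implicit Euler discretization of affine optimal control problems with index two DAEs*, Pure and Applied Functional Analysis **6** (2021), 1383–1414.

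[14] L. Modica, *The gradient theory of phase transitions and the minimal interface criterion*, Archive for Rational Mechanics and Analysis **98** (1987), 123–142.

[15] N. P. Osmolovskii and V. M. Veliov, *Metric sub-regularity in optimal control of affine problems with free end state*, ESAIM: Control, Optimisation and Calculus of Variations **26** (2020), 47.

[16] D. Porto, G. N. Silva and H. H. M. Silva, *Consistent approximations to impulsive optimal control problems*, arXiv:1605.03627, 2016.

[17] E. Wong and M. Zakai, *On the convergence of ordinary integrals to stochastic integrals*, Annals of Mathematical Statistics **36** (1965), 1560–1564.

[18] P. Yang, B. D. Epler and P. K. Chatterjee, *An investigation of the charge conservation problem for MOSFET circuit simulation*, IEEE Journal of Solid-State Circuits **18** (1983), 128–138.
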